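# A Short Proof of the Parallel Augmentation Theorem for the Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Balas, Miller, Pekny and Toth on simultaneous augmentation in the assignment problem. The theorem concerns shortest augmenting path searches that start from the same partial assignment and the same feasible, complementary dual solution. If the paths found are node disjoint, one closed formula gives a feasible dual solution complementary to the augmented assignment, however the search trees overlap. In the proof given here, feasibility follows by taking the maximum of a list of inequalities, and complementarity follows from one sum. No case analysis of the arcs is needed, and the validity of the sequential dual update is not assumed.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*linear programming*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*graph algorithms*

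General Terms: Algorithms, Theory

Additional Key Words and Phrases: Assignment, complementary slackness, matching, shortest augmenting paths

## 1. *Introduction*

In the assignment problem one must pair the rows of a square cost matrix with its columns as cheaply as possible. Let $G=(S\cup T,A)$ be a bipartite graph with row set $S$, column set $T$, $|S|=|T|$, and a real cost $c_{ij}$ on each arc $(i,j)\in A$. The problem is to find a perfect matching of least cost, and its linear programming dual is

$$\max\Big\{\sum_{i\in S}u_i+\sum_{j\in T}v_j \;:\; u_i+v_j\le c_{ij},\ (i,j)\in A\Big\}.$$

We say that $(u,v)$ *certifies* a matching $B$, perfect or not, if

$$c_{ij}-u_i-v_j\ \begin{cases}\ge 0 & \text{for } (i,j)\in A,\\ =0 & \text{for } (i,j)\in B.\end{cases}\tag{1}$$

The two conditions are called *feasibility* and *complementarity*.

The shortest augmenting path method of Tomizawa [8] and of Edmonds and Karp [5], a descendant of the Hungarian method [6], enlarges a certified matching one path at a time. It finds the path by Dijkstra's procedure [4] and uses the labels to repair the certificate. Balas, Miller, Pekny and Toth [1, Theorem 1] showed that several independently found paths can be used at once if they are node disjoint. Their rule applies to each dual variable the largest change proposed by any of the searches. Bertsekas and Castañon developed asynchronous methods of this kind, in which searches may use outdated data, for assignment [2] and for minimum cost flow [3].

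This paper proves the theorem of [1] at full strength. The point is that the cost of the matching and the sum of the dual variables over the matched nodes remain equal. Feasibility then forces complementarity on all arcs together, so we never need to know which search determines which dual variable.

The ingredients are classical. The properties of the labels go back to Dijkstra [4]. Preserving feasibility under a maximum is the device behind Shapley and Shubik's lattice theorem [7]. Deducing complementarity from a vanishing sum is the usual argument of linear programming duality. Our contribution is to combine them into a direct proof.

Section 2 states the labeling procedure and verifies the three facts about it that we use. Section 3 contains the theorem and its proof, and Section 4 compares the proof with earlier arguments.

## 2. *The Sequential Search*

Fix a matching $\bar A$ certified by $(u,v)$. The reduced costs $\bar c_{ij}:=c_{ij}-u_i-v_j$ are nonnegative and vanish on $\bar A$. We write $\bar c(B)$ for their sum over an arc set $B$. A node is *assigned* if $\bar A$ covers it, and $i(j)$ denotes the row matched to an assigned column $j$.

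A search starts at an unassigned row $r$ and builds up a set $LC$ of permanently labeled columns, stopping as soon as an unassigned column enters $LC$. The procedure below is Phase 1 of [1], except that for bookkeeping we also label rows and record predecessors as rows. Ties may be broken arbitrarily.

> **begin**
> &emsp;$\lambda_r:=0$; $\lambda_x:=\infty$ for every other node $x$; $LC:=\emptyset$; $i:=r$
> &emsp;**repeat**
> &emsp;&emsp;\* \* \* scan row $i$ \* \* \*
> &emsp;&emsp;**for each** $k\in T\setminus LC$ with $(i,k)\in A$ **do**
> &emsp;&emsp;&emsp;**if** $\lambda_i+\bar c_{ik}<\lambda_k$ **then** $\lambda_k:=\lambda_i+\bar c_{ik}$, $p_k:=i$
> &emsp;&emsp;\* \* \* make one label permanent \* \* \*
> &emsp;&emsp;choose $j\in T\setminus LC$ with least label and add it to $LC$
> &emsp;&emsp;**if** $j$ is assigned **then** $i:=i(j)$, $\lambda_i:=\lambda_j$
> &emsp;**until** $j$ is unassigned
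> **end**

The search fails if it ever chooses an infinite label. We consider only successful searches. Following the predecessors $p_k$ and the arcs of $\bar A$ alternately, from the last column back to $r$, gives the augmenting path $P$. If $L$ is the label of the last column, the final labels satisfy

$$\lambda_j\le L\ \text{ for } j\in LC,\qquad \lambda_j\ge L\ \text{ for } j\in T\setminus LC,\tag{2}$$

$$\lambda_j\le\lambda_i+\bar c_{ij}\quad\text{for }(i,j)\in A,\tag{3}$$

$$\bar c(P)=L.\tag{4}$$

Indeed, a least label is chosen each time and $\bar c\ge0$, so columns enter $LC$ in nondecreasing order of label. They keep their labels afterwards, which gives (2).

Inequality (3) is trivial if $\lambda_i=\infty$. Otherwise row $i$ was scanned. At that moment the columns in $LC$ had labels at most $\lambda_i$, and the scan enforced (3) for the others. Later, $\lambda_i$ does not change and no label increases.

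Finally, the label starts at $0$ and rises by exactly $\bar c_{ij}$ across each arc $(i,j)$ of $P$. This gives (4), and in particular $L\ge 0$.

## 3. *Simultaneous Augmentation*

Suppose that $m$ searches are run, all from the same $\bar A$ and $(u,v)$. For $h\in M:=\{1,\dots,m\}$, search $h$ produces labels $\lambda^h$, a set $LC_h$, and an augmenting path $P_h$ from row $i_h$ to column $j_h$. Put $L_h:=\lambda^h_{j_h}$, and from now on let $LC:=\bigcup_{h\in M}LC_h$. The sets $LC_h$ may overlap in any way. The symbol $\oplus$ stands for symmetric difference.

THEOREM 1 (Balas, Miller, Pekny and Toth [1]). *Let $(u,v)$ certify $\bar A$, and suppose that the paths $P_1,\dots,P_m$ found by the searches are pairwise node disjoint. Then the matching $A^*:=\bar A\oplus\bigcup_{h\in M}P_h$ is certified by $(u^*,v^*)$, where*

$$
\begin{aligned}
v_j^*&:=\begin{cases}v_j-\max\limits_{h:\,j\in LC_h}(L_h-\lambda_j^h)&\text{if } j\in LC,\\ v_j&\text{otherwise;}\end{cases}\\[2mm]
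u_i^*&:=\begin{cases}u_i+\max\limits_{h:\,j\in LC_h}(L_h-\lambda_j^h)&\text{if } i=i(j),\ j\in LC,\\ u_i+L_h&\text{if } i=i_h,\ h\in M,\\ u_i&\text{otherwise.}\end{cases}
\end{aligned}\tag{5}
$$

PROOF. For every node $x$, row or column, let

$$\delta_x:=\max\{0,\ L_1-\lambda_x^1,\ \dots,\ L_m-\lambda_x^m\}.$$

By (2), the term $L_h-\lambda^h_j$ is nonnegative for columns in $LC_h$ and nonpositive for the others. The only finite row labels of search $h$ are $\lambda^h_{i_h}=0$ and $\lambda^h_{i(j)}=\lambda^h_j$ for assigned $j\in LC_h$. As the rows $i_h$ are distinct, (5) says precisely that $u_i^*=u_i+\delta_i$ and $v_j^*=v_j-\delta_j$. The new reduced costs are therefore

$$c^*_{ij}:=c_{ij}-u^*_i-v^*_j=\bar c_{ij}-\delta_i+\delta_j .$$

*Feasibility.* Let $(i,j)\in A$. By (3) and $\bar c_{ij}\ge0$, each term in the maximum defining $\delta_i$ is at most $\bar c_{ij}$ plus the corresponding term for $\delta_j$. Hence $\delta_i\le\bar c_{ij}+\delta_j$, that is, $c^*_{ij}\ge0$.

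*Complementarity.* The matching $A^*$ covers exactly the assigned pairs $i(j),j$ and the path ends $i_h,j_h$. At these nodes (5) gives

$$\delta_{i(j)}=\delta_j,\qquad \delta_{i_h}=L_h,\qquad \delta_{j_h}=0.\tag{6}$$

The last equality holds because an unassigned column belongs to $LC_k$ only if it ends search $k$, in which case its label is $L_k$. Since the paths are disjoint and $\bar c$ vanishes on $\bar A$, (4) gives $\bar c(A^*)=\sum_h L_h$. When we sum $c^*_{ij}$ over $A^*$, the values of $\delta$ at the assigned pairs cancel, leaving

$$\sum_{(i,j)\in A^*}c^*_{ij}=\bar c(A^*)-\sum_{h\in M}(\delta_{i_h}-\delta_{j_h})=\sum_{h\in M}L_h-\sum_{h\in M}L_h=0.\tag{7}$$

Every term on the left is nonnegative, so every term is zero. □

COROLLARY 1 [1]. *Under the hypotheses of Theorem 1, $A^*$ has least cost among the matchings that cover exactly the same nodes.*

PROOF. By (1), any such matching costs at least the sum of the variables $u_i^*,v_j^*$ over these nodes, and $A^*$ costs exactly that sum. □

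## 4. *Comparison with Earlier Proofs*

The proof in [1] takes the validity of the single-path update as known and introduces the $m$ dual solutions that the paths would produce separately. It establishes feasibility by comparing reduced costs in six cases, two for unassigned rows and four for assigned ones, some of them subdivided. Here one formula for $\delta$ serves both rows and columns, and one termwise comparison replaces all the cases. The single-path update is obtained as the instance $m=1$.

For complementarity, [1] infers from the disjointness of the paths that an arc of $A^*$ on $P_h$ has the same new reduced cost as it would if $P_h$ were used alone. This is true, but it needs a further argument, because other searches may label the ends of the arc and so enter the maxima in (5).

Disjoint paths and separately valid updates would not suffice in general. Take a $2\times2$ matrix of zeros, with $\bar A=\emptyset$, $u=v=0$, and the two diagonal arcs as $P_1$ and $P_2$. With $u=0$, the column vector $(0,-1)$ certifies $P_1$, and $(0,0)$ certifies $P_2$. Taking the larger change in each column leaves reduced cost $1$ on $P_2$. The labeling procedure avoids this because it never changes the variable of an unassigned column. That is the last equality in (6), and the sum (7) turns it into the required argument.

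The closest other work is that of Bertsekas and Castañon [2, 3]. As we recall their arguments, they merge prices by a componentwise maximum, proceed by induction over successive merges, and compare the lengths of augmenting paths under different price vectors. We have not rechecked this description against their full texts, and we claim no priority for the cancellation in (7), which is of the same kind as such a comparison. A proof that merges one search at a time must reconcile each search with an assignment and prices that have changed since it began. Their asynchronous results, which we do not reprove, require this. Theorem 1 does not: the sum (7) treats all the paths, together with the arcs of $\bar A$ that remain in the matching, without any intermediate assignment or dual solution.
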